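# WHERE THE AGI-TPT LOSS GETS STUCK: FULL-RANK LOCAL MINIMA FOR UP TO $2D$ CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AGI-TPT regularizer separates $N$ unit class vectors in $\mathbb R^D$ by a squared hinge on their cosines. Its local minima are known to be global for $N<D$, and the case $N\ge D$ was left open. We show that the guarantee extends to $N\le D+\max\{2,(\log D)^\alpha\}$ for an absolute constant $\alpha>0$. We also show that it fails on almost all of the remaining range: for $D\ge350$, there is a spurious local minimum whenever $D+\sqrt{12D}+37\le N\le2D$. This includes ImageNet's 1000 classes at $D=512$ and $D=768$. The examples come from Steiner systems. Finally, the loss of any spurious minimum is carried by effectively $O((N-D)^2)$ classes, and this order is attained. Hence $\sqrt D$ is the sharp order of $N-D$ for spurious minima whose loss is spread over the classes.

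## 1 INTRODUCTION

A regularizer that acts for many steps is useful only if it does not come to rest in the wrong place. AGI-TPT (Anonymous, 2027) separates unit class vectors $t_1,\dots,t_N\in\mathbb R^D$, with cosines $s_{ij}$, by minimizing

$$\mathcal L_{\rm AGI}(T)=\frac1{N^2}\sum_{i\ne j}\big[\mathrm{ReLU}(s_{ij}-c^\star)\big]^2 .$$

The level $c^\star$ is the optimal largest cosine. It equals $-1/(N-1)$ for $N\le D+1$ and $0$ for $D+2\le N\le 2D$ (Rankin, 1955). The global minimum of the loss is therefore zero, and we call a local minimizer *spurious* if its loss is positive.

The main theorem of Anonymous (2027, Thm. 7) excludes spurious minimizers of rank below $D$. That settles $N<D$, and the authors leave full-rank minimizers for $N\ge D$ open. One might expect none, since the two-sided penalty $\sum s_{ij}^2$ has none for any $N$ (Benedetto & Fickus, 2003). We find that the answer depends on the *excess* $k=N-D$.

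**Contributions.**

- *A guarantee without a rank hypothesis.* Every local minimizer is global if $k\le\max\{2,(\log D)^\alpha\}$. This covers the whole simplex regime, and every fixed excess in high dimension (theorem 5).
- *Spurious minima.* They exist for every $k$ from $\sqrt{12D}+37$ to $D$ once $D\ge350$ (theorem 8). The question is thus decided for all but $O(\sqrt D)$ values of $N\le2D$.
- *Why the square root appears.* A spurious minimizer spreads its loss over at most $O(k^2)$ classes, and our examples reach this order (theorem 3 and proposition 6).

## 2 SETUP, AND WHAT A LOCAL MINIMUM MUST SATISFY

**Notation.** Throughout, $D\ge2$ and $2\le N\le2D$. The rows of $T$ are the $t_i$, the Gram matrix is $S=TT^\top$, and $E=N^2\mathcal L_{\rm AGI}$. We write $x_+=\mathrm{ReLU}(x)$, and $\|\cdot\|$ for the Euclidean or operator norm. The matrix $S^\dagger$ is the pseudoinverse of $S$, and $P$ is the orthogonal projector onto $K=\ker S$. The letter $C$ denotes absolute constants that may change from line to line.

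**The stress.** Let $\Phi_{ij}=(s_{ij}-c^\star)_+$ for $i\ne j$ and $\Phi_{ii}=0$, and set

$$\mu_i=\sum_j\Phi_{ij}s_{ij},\qquad \Lambda=\Phi-\mathrm{Diag}(\mu).$$

A matrix $V$ is *tangent* if its rows satisfy $v_i\perp t_i$. With $\delta=VT^\top+TV^\top$, the second variation of $E$ is

$$Q(V)=\sum_{s_{ij}>c^\star}\delta_{ij}^2+\sum_{s_{ij}=c^\star}(\delta_{ij})_+^2+2\operatorname{tr}(V^\top\Lambda V),\tag{1}$$

where the sums run over ordered pairs $i\neq j$.

**Lemma 1 (Second-order test; proof in appendix A).** *If $T$ is a spurious local minimizer, then $\Lambda T=0$ and $Q(V)\ge0$ for every tangent $V$. Moreover, $\operatorname{rank}T=D$ and $k\ge3$.*

From here on we may assume $c^\star=0$ and $\dim K=k$. Then $\mu_i=\sum_j\Phi_{ij}^2$ is class $i$'s share of $E$. We put $r_i=\sqrt{\mu_i}$ and call class $i$ *loaded* if $\mu_i>0$. The *obtuse graph* $H$ joins $i$ and $j$ when $s_{ij}<0$, with weight $W_{ij}=(-s_{ij})_+$. Thus $S=I+\Phi-W$.

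## 3 WHY A SMALL EXCESS CANNOT GET STUCK

**Obtuse pairs move freely.** Changing the cosine of an obtuse pair does not change its penalty. The only resistance comes from the rank constraint, which acts through the $k$-dimensional space $K$. The next lemma measures how much resistance each pair needs.

**Lemma 2 (Obtuse-pair inequality; proof in appendix B.2).** *At a spurious local minimizer, let $s_{ij}=-w<0$. Every $b\in\mathbb R^N$ supported on $\{i,j\}$ satisfies*
$$r_i\,|b_i|\,|b_j+wb_i|\le5\|Pb\|^2 .$$

Summing over pairs limits the *effective number of loaded classes*,
$$N_{\rm eff}(T)=\Big(\sum_ir_i\Big)^2\Big/\sum_ir_i^2 .$$
This number equals $m$ when $m$ classes share the loss equally.

**Theorem 3 (The loss is localized; proof in appendix B.3).** *Every spurious local minimizer has $N_{\rm eff}\le10^6(N-D)^2$.*

**Classes with very small loads.** Theorem 3 still allows a small core surrounded by many classes with tiny or zero load. To exclude this, we first show that the core cannot degenerate.

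**Lemma 4 (Load and spectral gap; proof in appendix C.1).** *At a spurious local minimizer, both $\max_i\mu_i$ and the smallest nonzero eigenvalue of $S$ are at least $k^{-C}$.*

If there are many loaded classes, a random walk on $H$ far from the core finds more than $k(k+1)/2$ obtuse pairs that barely interact. Some combination of them meets no resistance and lowers the loss. If there are many unloaded classes, a core class can move into their span.

**Theorem 5 (No spurious minima; proof in appendix C.2).** *There is an absolute constant $\alpha>0$ such that, if*
$$N\le D+\max\{2,(\log D)^\alpha\},$$
*then every local minimizer of $\mathcal L_{\rm AGI}$ is a zero of $\mathcal L_{\rm AGI}$.*

## 4 SPURIOUS MINIMA: BUILD A STABLE CORE, THEN PAD IT

All losses in this section use the level $0$.

### 4.1 STEP 1: THE CORE

A Steiner system $S(2,b,v)$ is a family of $b$-subsets, called blocks, of a set of $v$ points, such that any two points lie in exactly one block. We use the projective plane $S(2,8,57)$ and the systems $S(2,4,v)$. The latter exist for all $v\equiv1,4\pmod{12}$ (Hanani, 1961). Our core has one class per point and one per block, and its obtuse pairs are the incidences.

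Call a full-rank local minimizer *$m$-extendable* if two conditions hold:

- $K$ contains a strictly positive vector.
- There is an entrywise nonnegative $M\succeq0$ with $M=MP$, $\Lambda\succeq-M$ and $\|M\|\le1/m$.

**Proposition 6 (Steiner cores; proof in appendix D.1).** *The following local minimizers of positive loss exist.*

(i) *A $3$-extendable one with $114$ classes in $\mathbb R^{57}$.*

(ii) *For every $v\ge49$ with $v\equiv1,4\pmod{12}$, a $\lfloor v/10\rfloor$-extendable one with $D_0+v$ classes in dimension $D_0=v(v-1)/12$. As $v\to\infty$, it has $E\to1$ and $N_{\rm eff}\sim v^2/24$.*

In (ii), $N_{\rm eff}\sim k^2/24\sim N/2$, so theorem 3 is sharp up to its constant. In particular, fix $0<\beta<\frac12$. A spurious minimizer with $N_{\rm eff}\ge\beta N$ requires $k\ge10^{-3}\sqrt{\beta D}$, and one exists with $k\sim\sqrt{12D}$ for infinitely many $D$.

### 4.2 STEP 2: THE PADDING

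To reach other values of $(N,D)$, we add simplices in orthogonal subspaces. The new cross pairs sit exactly at the hinge and resist motion in one direction only. Extendability makes this one-sided resistance sufficient.

**Proposition 7 (Padding; proof in appendix D.2).** *The orthogonal sum of an $m$-extendable local minimizer and any number of centred regular simplices, each with between $2$ and $m$ vertices, is a local minimizer in the sum of their spans.*

### 4.3 THE RESULT, AND WHAT IT MEANS FOR IMAGENET

**Theorem 8 (Spurious minima; proof in appendix D.3).** *If $D\ge350$ and $D+\sqrt{12D}+37\le N\le2D$, then $\mathcal L_{\rm AGI}$ has a spurious local minimizer.*

For $N=1000$, propositions 6 and 7 give the following spurious minimizers.

| Backbone | $D$ | Core | Triangles | Antipodal pairs |
|---|---|---|---|---|
| ViT-B/16 | 512 | $S(2,8,57)$: 114 classes in $\mathbb R^{57}$ | 24 | 407 |
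| ViT-L/14 | 768 | $S(2,4,85)$: 680 classes in $\mathbb R^{595}$ | 26 | 121 |

## 5 RELATED WORK

**Class geometry.** The closest work is Anonymous (2027, Thms. 7 and 8). Appendix A reuses its convexity argument and its symmetric splitting of merged classes. Alcala et al. (2026) characterize the globally optimal softmax codes for $D+2\le N\le2D$. Dragnev & Musin (2019) classify the stationary configurations of $D+2$ points for the logarithmic energy. A squared-hinge interference term, with free norms and biases, appears in the model of Elhage et al. (2022). None of these works decides the existence of full-rank spurious minima of $\mathcal L_{\rm AGI}$.

**Low-rank landscapes and rigidity.** Optimality of rank-deficient local minima is a standard fact about factorized semidefinite problems (Journée et al., 2010). For linear costs on the same product of spheres, generic costs are benign once $D(D+1)/2>N$ (Boumal et al., 2016), while special costs are not (O'Carroll et al., 2022). The squared stress of distance geometry can have spurious minima (Song et al., 2025), which disappear in higher dimension (Criscitiello, 2026; Yan & Zhao, 2026). Splitting (1) into stiffness and stress follows prestress stability (Connelly & Whiteley, 1996); see Cohn et al. (2011) for rigidity of spherical codes. Our count of $k(k+1)/2$ constraints is in the spirit of Barvinok (1995) and Pataki (1998). Appendix C also uses the classical cut bound for electrical flows, a Doob-type reweighting of paths, and the inequality of Welch (1974).

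## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The range $\max\{2,(\log D)^\alpha\}<k<\sqrt{12D}+37$ remains undecided in general. We have not optimized $\alpha$, so at CLIP's dimensions our positive guarantee is $N\le D+2$. The results concern free class vectors and $N\le2D$. They do not say how often gradient descent reaches a spurious minimum.

**Conclusion.** The landscape guarantee for AGI-TPT holds at full rank, and for an excess that grows with $D$. It fails for every excess from $\sqrt{12D}+37$ to $D$ when $D\ge350$. In that range the one-sided hinge loses the benign landscape of the two-sided penalty.

## A THE SECOND-ORDER TEST (LEMMA 1)

*Expansion.* Let $V$ be tangent and $\Theta=\mathrm{Diag}(\|v_i\|^2)$. Normalizing the rows of $T+\epsilon V$ gives the Gram matrix
$$S+\epsilon\delta+\epsilon^2\big(VV^\top-\tfrac12(\Theta S+S\Theta)\big)+O(\epsilon^3).$$
As $\epsilon\downarrow0$, its loss is $E+4\epsilon\langle\Lambda T,V\rangle+\epsilon^2Q(V)+o(\epsilon^2)$. So a local minimizer has $\Lambda T=0$ and $Q\ge0$.

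*Full rank.* If $\Lambda\succeq0$, convexity of $E$ in the Gram matrix gives $E(S')\ge E(S)+2\langle\Lambda,S'\rangle\ge E(S)$ for every competitor $S'$. So at a spurious minimizer $\Lambda$ has a negative eigenvalue. If $Tu=0$ with $u\ne0$, the choices $V=zu^\top$ have $\delta=0$ and force $\Lambda\succeq0$. Hence $\operatorname{rank}T=D$ and $1\le\operatorname{rank}\Lambda\le k$.

*No merged component.* Suppose a connected component of the graph $\{\Phi_{ij}>0\}$ consists of two or more equal vectors. Pick $i\ne j$ in it and a unit $u\perp t_i$. Let $v_i=u$ and $v_j=-u$, with the other rows zero. Since $\mu_i,\mu_j,\Phi_{ij}\ge1$,
$$Q(V)\le2\sum_{l\ne i,j}\langle u,t_l\rangle^2-8 .$$
The average over $u$ is at most $2(N-2)/(D-1)-8<0$, a contradiction.

*The excess is at least three.* Suppose $k\le2$. The matrix $\Lambda$ is block diagonal over the components just considered. Choose a block $\Lambda_J$ with a negative eigenvalue. It is singular, because $\Lambda_JT_J=0$.

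If $\Lambda_J\preceq0$, Perron–Frobenius shows that its kernel is spanned by a positive vector. All rows of $T_J$ are then equal, which we have excluded.

Otherwise $k=2$, $c^\star=0$, and $\Lambda_J=aa^\top-bb^\top$ has rank two, so $|J|\ge3$. Its diagonal is negative, so $|a_i|<|b_i|$ for all $i\in J$. Two of the $b_i$ have the same sign, and their entry $a_ia_j-b_ib_j$ is negative. This contradicts $\Phi\ge0$. ∎

**Gram coordinates.** At a full-rank critical point, the matrices $\delta$ arising from tangent $V$ are exactly the symmetric matrices with zero diagonal and $P\delta P=0$. Indeed, such a $\delta$ is realized by $V=\frac12(I+P)\delta T(T^\top T)^{-1}$. Every $V$ realizing it has $PV=P\delta T(T^\top T)^{-1}$. Since $\Lambda=P\Lambda P$,
$$\operatorname{tr}(V^\top\Lambda V)=\operatorname{tr}(\Lambda\delta S^\dagger\delta).\tag{2}$$

## B LOCALIZATION OF THE LOSS

In appendices B and C, $T$ is a spurious local minimizer. Put
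$$\eta=\sqrt E=\|\Phi\|_F,\qquad R_i=\|\Lambda e_i\|,\qquad L=S-\Lambda=I+\mathrm{Diag}(\mu)-W.$$
Since $\Lambda S=0$, the matrix $L$ equals $S$ on $K^\perp$ and $-\Lambda$ on $K$. Expanding $\Lambda S=0$ also gives
$$(I+\Lambda)\Phi=\Lambda W+\mathrm{Diag}(\mu).\tag{3}$$
Moving only class $i$ in (1) gives, for every $u\perp t_i$,
$$\mu_i\|u\|^2\le\sum_{j:\,s_{ij}>0}\langle u,t_j\rangle^2+\sum_{j:\,s_{ij}=0}\langle u,t_j\rangle_+^2.\tag{4}$$

### B.1 BASIC BOUNDS

**Lemma B.1.** (a) *$\mu_i<2$, $\;r_i\le R_i\le\sqrt3\,r_i$, $\;E\le3k$, $\;\|W\|\le1+\eta$, and $\|S\|,\|\Lambda\|\le\|L\|\le3k$.*

(b) *A loaded class has at most $k$ neighbours in $H$, and it is orthogonal to every unloaded class.*

(c) *$r_j\le6\sqrt3\,(Wr)_j+6\mu_j$ for every $j$.*

*Proof.* (a) Summing (4) over an orthonormal basis of $t_i^\perp$ gives $(D-1)\mu_i\le N-1-\mu_i$. So $\mu_i<2$ and $R_i^2=\mu_i+\mu_i^2\le3\mu_i$. Next,
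$$E=-\operatorname{tr}\Lambda\le\sqrt k\,\|\Lambda\|_F\le\sqrt{3kE}.$$
Since $W$ is entrywise nonnegative and $W\preceq I+\Phi$, its norm is at most $1+\eta$. Finally, $\|L\|\le4+\sqrt{3k}\le3k$ because $k\ge3$.

(b) If a loaded class $i$ had more than $k$ neighbours, the remaining classes, including $i$, would number at most $D-1$. A unit $u$ orthogonal to all of them would violate (4).

If $j$ is unloaded, (3) gives $\Lambda We_j=0$, and hence $\sum_iW_{ij}(\Lambda\mathbf1)_i=0$. Here $(\Lambda\mathbf1)_i=\sum_l\Phi_{il}(1-\Phi_{il})\ge0$. For loaded $i$ this is positive, since otherwise $i$ would lie in a merged component. So $W_{ij}=\Phi_{ij}=0$.

(c) Let $x=\Phi e_j$ and $y=(I+\Lambda)x$. By nonnegativity, $\|\Phi x\|^2\ge\sum_i\mu_ix_i^2$. Entrywise,
$$0\le(\Phi x)_i\le|y_i|+(\mu_i-1)_+x_i\le|y_i|+\sqrt{\mu_i/2}\,x_i .$$
So $\|\Phi x\|\le(2+\sqrt2)\|y\|$. Also $0\le x_i\le|y_i|+\mu_ix_i$, which gives $r_j=\|x\|\le\|y\|+\sqrt2\|\Phi x\|\le6\|y\|$. By (3), $\|y\|\le(WR)_j+\mu_j$. ∎

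### B.2 THE OBTUSE-PAIR INEQUALITY (LEMMA 2)

Label the pair $1,2$. Let $y=Pb$ and $g=b-y$, and write $g=Tu$. We use the tangent direction
$$v_i=(b_i+y_i)(u-g_it_i).$$
Put $x_i=b_i^2-y_i^2$. For $i\ne j$ with $s_{ij}\ge0$ we have $b_ib_j=0$, and therefore $\delta_{ij}=-2y_iy_j-(x_i+x_j)\Phi_{ij}$. The two sums in (1) thus total at most
$$4\|y\|^4+8\sum_ix_iy_i(\Phi y)_i+2\sum_i\mu_ix_i^2+2\sum_{i,j}\Phi_{ij}^2x_ix_j .$$
Since $V=(b+y)u^\top-\mathrm{Diag}(x)T$ and $\Lambda b=\Lambda y$,
$$\operatorname{tr}(V^\top\Lambda V)=4\|u\|^2b^\top\Lambda b-4\sum_ix_ig_i(\Lambda y)_i+\sum_{i,j}\Phi_{ij}^2x_ix_j-\sum_i\mu_ix_i^2 .$$
Combining the two,
$$Q(V)\le4\|y\|^4+4\sum_{i,j}\Phi_{ij}^2x_ix_j+8\|u\|^2b^\top\Lambda b+8\sum_ix_i\big[\mu_iy_i^2+(y_i-g_i)(\Lambda y)_i\big].$$

We bound the terms in turn.

- Because $\Phi_{12}=0$, we have $\sum\Phi_{ij}^2x_ix_j\le\|y\|^4$ and $b^\top\Lambda b=-\mu_1b_1^2-\mu_2b_2^2$.
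- For $i\le2$, $(\Lambda y)_i=-\mu_ib_i$. The $i$-th term of the last sum is then $\mu_ix_ig_i^2\le\mu_ib_i^2g_i^2$.
- For $i>2$, that term is $-\mu_iy_i^4-2y_i^3(\Lambda y)_i\le2\sqrt6\,|y_i|^3\|y\|$. These add up to at most $5\|y\|^4$.

Therefore
$$0\le Q(V)\le48\|y\|^4-8\sum_{i\le2}\mu_ib_i^2\big(\|u\|^2-g_i^2\big).$$
Both summands are nonnegative. The vector $t_2+wt_1$ is orthogonal to $t_1$ and has norm at most one, so $\|u\|^2-g_1^2\ge(g_2+wg_1)^2$. It follows that
$$r_1|b_1||g_2+wg_1|\le\sqrt6\,\|y\|^2 .$$
Also $\mu_1|b_1|=|(\Lambda y)_1|\le\sqrt3\,r_1\|y\|$, so $r_1|b_1||y_2+wy_1|\le\sqrt6\,\|y\|^2$. Adding the two bounds proves the lemma. ∎

### B.3 SUMMING OVER PAIRS (THEOREM 3)

Let $z_i=Pe_i$ and $h_i=\|z_i\|$, so that $\|h\|^2=k$. For an edge $ij$ of $H$ with weight $w$, put $z'=z_i-wz_j$. Then $Pb=b_iz'+(b_j+wb_i)z_j$. In lemma 2, take $b_i=\lambda$ and $b_j+wb_i=\pm1/\lambda$, and optimize over $\lambda>0$ and the sign:
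$$r_i\le10\big(\|z'\|\|z_j\|-|\langle z',z_j\rangle|\big).\tag{5}$$
We claim that $r^\top W\mathbf1\le80k\eta$.

*Case $\eta\ge1$.* The bracket in (5) is at most the area of the parallelogram spanned by $z'$ and $z_j$. This equals the area spanned by $z_i$ and $z_j$, which is at most $h_ih_j$. Hence $r^\top W\mathbf1\le10h^\top Wh\le20k\eta$.

*Case $\eta<1$.* Fix $i$ and let $a_j=-s_{ij}z_j$ for $j\ne i$. From $PS=0$ we get $\sum_{j\ne i}a_j=z_i$. For a neighbour $j$, we have $a_j=W_{ij}z_j$ and $z'=\sum_{l\ne i,j}a_l$. So (5) and the triangle inequality give
$$r_iW_{ij}\le10\sum_{l\ne i,j}\big(\|a_j\|\|a_l\|-\langle a_j,a_l\rangle\big).$$
This also holds trivially for non-neighbours. Summing over $j\ne i$ yields
$$r_i(W\mathbf1)_i\le10\big[((W+\Phi)h)_i^2-h_i^2\big].$$
Now sum over $i$ and use $\|W+\Phi\|\le1+2\eta$. The result is $r^\top W\mathbf1\le40k\eta(1+\eta)\le80k\eta$.

By lemma B.1(c) and $\eta\le\sqrt{3k}$,
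$$\sum_ir_i\le480\sqrt3\,k\eta+6\eta^2\le1000\,k\eta.\tag{6}$$
This is the theorem. ∎

## C NO SPURIOUS MINIMA AT SMALL EXCESS

Since $k\ge3$, absolute constant factors can be absorbed into powers of $k$.

### C.1 LOAD AND SPECTRAL GAP (LEMMA 4)

*The total loss.* We show $\eta\ge k^{-C}$, and may assume $\eta\le1/(4\sqrt k)$. Let $\rho$ be the top eigenvalue of $\Lambda$. By Perron–Frobenius it has a unit eigenvector $p\ge0$. We have
$$4\eta^2\le\eta/\sqrt k\le\|\Lambda\|\le\|\Phi\|+\eta^2\le\rho+2\eta^2 .$$
Hence $\eta\ge\rho\ge\|\Lambda\|/2\ge\eta/(2\sqrt k)$. In particular $p\in K$, so $(Wp)_i=(1+\mu_i+\rho)p_i$. The support of $p$ is therefore a union of components of $H$.

For a unit $y\in K$, define the antisymmetric flow $J_{ij}=W_{ij}(p_iy_j-p_jy_i)$ on this support. Its divergences are
$$\sum_jJ_{ij}=p_i\big((\Lambda y)_i-\rho y_i\big),$$
and their absolute values sum to at most $4\rho$. Sum the divergences over a sublevel set of $y_i/p_i$. Every edge leaving the set carries nonnegative flow, so each carries at most $4\rho$. Every edge with nonzero flow crosses such a cut, so $|J_{ij}|\le4\rho$ throughout.

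As $y$ was arbitrary, $b=p_je_i-p_ie_j$ satisfies $W_{ij}\|Pb\|\le4\rho$. For an edge $ij$ we also have $\mu_ip_j^2\le-b^\top\Lambda b\le2\rho\|Pb\|^2$. Together these give
$$\mu_i(W_{ij}p_j)^2\le32\rho^3 .$$

Choose $i$ maximizing $p_i$. Since $\rho p_l\le\sqrt3\,r_l$ for all $l$, class $i$ is loaded, and (6) gives $p_i\ge1/\|p\|_1\ge k^{-C}$. By the degree bound, some neighbour $j$ has $W_{ij}p_j\ge p_i/k$. Therefore $\rho^2p_i^4\le96k^2\rho^3$, and $\eta\ge\rho\ge k^{-C}$.

*The largest load.* Let $a$ maximize $r_a$. By (6), $r_a\ge\eta^2/\sum_ir_i\ge\eta/(1000k)\ge k^{-C}$.

*The gap.* Write a unit vector as $u=u'+\beta t_a$ with $u'\perp t_a$. Then $|\beta|\le\|Tu\|$, and (4) gives
$$r_a\|u'\|\le\|Tu'\|\le(1+\sqrt{3k})\|Tu\| .$$
Since $1\le|\beta|+\|u'\|$, we conclude that $\|Tu\|\ge k^{-C}$. ∎

### C.2 COUNTING THE CLASSES (THEOREM 5)

By lemma 1, it suffices to prove that a spurious minimizer has $N\le\exp(k^C)$. With $\alpha=1/C$, the hypothesis $k\le(\log D)^\alpha$ then forces $N\le D$, contradicting $k\ge3$. We will use
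$$S^\dagger_{jj}\ge\frac{1-P_{jj}}{3k}\ge\frac1{6k}\qquad\text{whenever }P_{jj}\le\tfrac12.\tag{7}$$

**Unloaded classes.** Suppose there are $N'\ge2k$ of them. One of them, $j$, has $P_{jj}\le k/N'$. Put $u=-T^\top S^\dagger e_j$, so that $Tu=Pe_j-e_j$ and $\|u\|^2=S^\dagger_{jj}$. By lemma B.1(b), $u$ is orthogonal to all loaded classes. Applying (4) to the most loaded class $a$ gives $\mu_a/(6k)\le\|Pe_j\|^2\le k/N'$. So $N'\le k^C$.

**Loaded classes.** Define
$$A=I-\frac{L}{3k},\qquad Y=I+\frac{\Lambda}{3k}.$$
Both matrices are entrywise nonnegative with spectrum in $[0,2]$, and $\Lambda A=Y\Lambda$. The off-diagonal support of $A$ is $H$. By lemma 4, the spectrum of $A$ on $K^\perp$ lies in $[0,1-\theta]$ for some $\theta\in[k^{-C},1]$.

Let
$$m=\tfrac12k(k+1)+1,\qquad \tau=k^{C_1},\qquad n=2m\tau,$$
where $C_1$ is a sufficiently large absolute integer. The constants $C$ in steps 1–4 do not depend on $C_1$. Call $i$ *light* if $P_{ii}\le8^{-n}$. A light class has $r_i\le R_i\le3k\,8^{-n/2}$.

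At most $k8^n$ classes are not light. If every loaded class is within $H$-distance $3n^2$ of one of them, then by lemma B.1(b) there are at most $k8^n(k+1)^{3n^2}$ loaded classes. This is $\exp(k^{O(1)})$, and we are done.

So suppose that some loaded class has only light classes within distance $3n^2$. Let $\Omega_d$ be the ball of radius $d$ around it. All classes in these balls are loaded. We construct a direction with $Q<0$.

*Step 1: growth rates.* For $i\in\Omega_{2n^2}$ and $0\le t\le n$, let $\gamma_t(i)=\|Y^t\Lambda e_i\|/R_i$. We claim
$$\gamma_t(i)R_i\le(A^tR)_i\le\sqrt{2k}\,\gamma_t(i)R_i,\qquad \gamma_n(i)\ge1/n.\tag{8}$$

We have $Y^t\Lambda e_i=\sum_j(A^t)_{ij}\Lambda e_j$, which gives the first inequality.

For the second, consider the unit vectors $u_j=\Lambda e_j/R_j\in K$ of light loaded classes. For $j\ne l$,
$$(\Lambda^2)_{jl}\ge-(\mu_j+\mu_l)\Phi_{jl},\qquad \Phi_{jl}\le\min(r_j,r_l).$$
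So $\langle u_j,u_l\rangle\ge-(r_j+r_l)\ge-1/(4k)$, and consequently $\langle u_j,u_l\rangle\ge\langle u_j,u_l\rangle^2-1/(2k)$. For any probability vector $\pi$ on these classes,
$$\Big\|\sum_j\pi_ju_j\Big\|^2\ge\Big\|\sum_j\pi_ju_ju_j^\top\Big\|_F^2-\frac1{2k}\ge\frac1{2k},$$
because the matrix in the middle has trace one and rank at most $k$. Now take $\pi_j\propto(A^t)_{ij}R_j$.

For the last inequality of (8), let $x=\Phi e_i/r_i$, a nonnegative unit vector, and let $f_j=\min(1,x_j+\sqrt n\,r_j)$. If $\mu_j\ge1/n$, then $f_j=1$ and $f_l\ge\Phi_{jl}$ for all $l$, so $(\Lambda f)_j\ge0$. Otherwise $(\Lambda f)_j\ge-f_j/n$. Hence, entrywise,
$$Y^nf\ge\big(1-\tfrac1{3kn}\big)^nf\ge\tfrac89x .$$
Since $\|f\|\le1+\sqrt{3kn}$, pairing with $x$ gives $\|Y^nx\|\ge\frac89(1+\sqrt{3kn})^{-1}$. Finally, $\Lambda e_i/r_i=x-r_ie_i$ and $\|Y^nr_ie_i\|\le3k\,2^{-n/2}$. As $R_i\le\sqrt3\,r_i$, this gives $\gamma_n(i)\ge1/n$ for large $C_1$.

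*Step 2: a random path.* The numbers $\Gamma_j=\max_{\Omega_{jn}}\gamma_n$, for $0\le j\le2n$, lie in $[1/n,2^n]$. So $\Gamma_{j+1}\le2\Gamma_j$ for some $j<2n$. Let $o\in\Omega_{jn}$ attain $\Gamma_j$, and put $\Omega=\Omega_{(j+1)n}$ and $\lambda=\Gamma_{j+1}^{1/n}$.

By Cauchy–Schwarz, $\gamma_t(i)$ is log-convex in $t$, and $\gamma_0(i)=1$. Thus, for $i\in\Omega$ and $0\le t\le n$,
$$\gamma_t(i)\le\lambda^t,\qquad\gamma_n(o)\ge\lambda^n/2,\qquad\lambda^{-t}\le n .$$

Draw a path $X_0=o,X_1,\dots,X_n$ with probability $A_{X_0X_1}\cdots A_{X_{n-1}X_n}R_{X_n}/(A^nR)_o$. It stays in $\Omega$. Let $F\ge0$ be a function of two classes, and let $s<t$ and $d=t-s$. Applying (8) to the first and last parts of the path and to the denominator gives
$$\begin{aligned}\mathbb E\,F(X_s,X_t)&=\sum_{i,j}\frac{(A^s)_{oi}(A^d)_{ij}(A^{n-t}R)_j}{(A^nR)_o}F(i,j)\\&\le4k\lambda^{-d}\max_{i\in\Omega}\sum_j(A^d)_{ij}\frac{R_j}{R_i}F(i,j).\end{aligned}\tag{9}$$

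*Step 3: two expectations.* For light $i,j$ and $d\le n$, splitting $A^d$ over $K^\perp$ and $K$ gives
$$(A^d)_{ij}\le e^{-\theta d}+4^{-n}\le2e^{-\theta d}.\tag{10}$$
Telescoping $Y^d-I$, we obtain for $i\in\Omega$
$$(A^d\Phi)_{ii}=\mu_i(A^d)_{ii}-\mu_i+\frac1{3k}\sum_{0\le l<d}(\Lambda Y^l\Lambda)_{ii}\le R_i^2\Big(2+\sum_{0\le l<d}\lambda^l\Big).$$
So (9) yields
$$\mathbb E\,\frac{\Phi_{X_sX_t}}{R_{X_s}R_{X_t}}\le4kn(n+2).\tag{11}$$

Next, $S^\dagger=\frac1{3k}\sum_{l\ge0}A^l(I-P)$. With $l_0=\lceil\theta\tau\rceil$, light classes therefore satisfy
$$|S^\dagger_{ij}|\le\sum_{0\le l<l_0}(A^l)_{ij}+n4^{-n}+e^{-\theta l_0}/\theta .$$
Let $t-s\ge\tau$. By (9), (10) and $(A^lR)_i\le\sqrt{2k}\,2^lR_i$, the sum on the right has expectation at most $8kn\sqrt{2k}\,2^{l_0}e^{-\theta\tau}$ at $(i,j)=(X_s,X_t)$. Hence
$$\mathbb E\,|S^\dagger_{X_sX_t}|\le n^Ce^{-\theta^2\tau/4}\qquad(t-s\ge\tau).\tag{12}$$

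Apply Markov's inequality to (11) and (12), with a union bound over all pairs of times. We obtain one path with
$$\Phi_{X_sX_t}\le n^CR_{X_s}R_{X_t}\quad\text{for all }s,t,\qquad |S^\dagger_{X_sX_t}|\le\varepsilon\quad\text{for }|s-t|\ge\tau,$$
where $\varepsilon=n^Ce^{-\theta^2\tau/4}$. For large $C_1$, uniformly in $k\ge3$, we have $4mn^C\varepsilon<1/(18k)$.

*Step 4: a descent direction.* By (7), $X_s\ne X_t$ whenever $|s-t|\ge\tau$. So in each time window $[2l\tau,(2l+1)\tau]$, for $0\le l<m$, the path crosses an edge $ij$ of $H$. Edges from different windows are vertex-disjoint. For the edge from window $l$, set
$$\delta^{(l)}=\frac{e_ie_j^\top+e_je_i^\top}{\max(R_i,R_j)},\qquad q_{ll'}=\operatorname{tr}\big(\Lambda\delta^{(l)}S^\dagger\delta^{(l')}\big).$$
Since $\Lambda_{ij}=0$ on edges of $H$,
$$q_{ll}=-\frac{\mu_iS^\dagger_{jj}+\mu_jS^\dagger_{ii}}{\max(R_i,R_j)^2}\le-\frac1{18k},\qquad |q_{ll'}|\le4n^C\varepsilon\quad(l\ne l').$$
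So the symmetric matrix $q$ is negative definite, by diagonal dominance.

As $m>k(k+1)/2$, some nonzero combination $\delta$ of the $\delta^{(l)}$ has $P\delta P=0$. It has zero diagonal and is supported on obtuse pairs. By (1) and (2), $Q=2\operatorname{tr}(\Lambda\delta S^\dagger\delta)<0$. This contradicts lemma 1. ∎

## D THE CONSTRUCTION

### D.1 STEINER CORES (PROPOSITION 6)

Take $(b,v)=(8,57)$, or $b=4$ with $v$ as in (ii). Let $B$ be the $v\times D_0$ incidence matrix, where $D_0=\frac{v(v-1)}{b(b-1)}\ge v$. Let $\Pi=\mathbf1\mathbf1^\top/v$. Then
$$BB^\top=\sigma_0^2(I-\Pi)+\tau_0^2\Pi,\qquad\sigma_0^2=\frac{v-b}{b-1},\quad\tau_0^2=\frac{b(v-1)}{b-1}.$$
For the plane, $\sigma_0=\sqrt7$ and $\tau_0=8$. For $b=4$, we have $\tau_0^2/\sigma_0^2\le64/15$.

**The Gram matrix.** Let $\xi=0$ for the plane. For $b=4$, let $\xi\in[0,\sigma_0/(v-4)]$, to be fixed below; note that $\xi\le\sigma_0/45$. Put
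$$\sigma=\sqrt{\sigma_0^2+\xi^2},\qquad\tau=\sqrt{\tau_0^2+\xi^2},\qquad\zeta=\frac{\sigma-\xi}{\tau-\xi}.$$
Then $1/b<(\sigma_0-\xi)/\tau_0\le\zeta<1$. The matrix
$$L_0=\begin{pmatrix}\xi I&-B\\-B^\top&-\xi I\end{pmatrix}$$
has the simple eigenvalue $-\tau$, with a positive eigenvector, and the eigenvalue $-\sigma$ with multiplicity $v-1$. Its other eigenvalues are at least $-\xi$. With $\Pi_\tau=\Pi$ and $\Pi_\sigma=I-\Pi$, the two eigenprojectors are
$$P_s=\frac1{2s}\begin{pmatrix}(s-\xi)\Pi_s&\Pi_sB\\B^\top\Pi_s&B^\top\Pi_sB/(s-\xi)\end{pmatrix},\qquad s\in\{\sigma,\tau\}.\tag{13}$$
Define
$$a=\frac vb-1,\qquad w=\frac{\sigma+a\tau}{\tau-\sigma},\qquad\Lambda_0=a\tau P_\tau-\sigma P_\sigma,\qquad S_0=wL_0+\sigma(1+w)I+\Lambda_0 .$$
By the choice of $w$, the matrix $S_0$ vanishes on the range of $P=P_\sigma+P_\tau$. Its other eigenvalues are at least $\sigma(1+w)-w\xi>0$.

By (13), the entries of $\Lambda_0$ are as follows.

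- Between distinct points they are positive. The diagonal entry of a point is $-\nu_1$, where $\nu_1=\frac1{2v}[(v-1)(\sigma-\xi)-a(\tau-\xi)]\le\sigma_0/2$.
- Between a point and a block they are $0$ for an incidence and $\frac12$ otherwise.
- Between blocks $\beta$ and $\beta'$ they are $\big[\frac{b^2}v(1+a\zeta)-|\beta\cap\beta'|\big]/(2(\sigma-\xi))$. Since $1<\frac{b^2}v(1+a\zeta)<b$, they are positive for $\beta\ne\beta'$, and the diagonal entry $-\nu_2$ is negative.

The diagonal of $S_0$ is constant exactly when $2w\xi-\nu_1+\nu_2=0$. At $\xi=0$ the two diagonal blocks of $\Lambda_0$ have equal trace, so $v\nu_1=D_0\nu_2$. The expression is then zero for the plane and negative for $b=4$. For $b=4$ and $\xi=\sigma_0/(v-4)$ it is positive, because $2w\xi>2a\xi=\sigma_0/2$. Fix $\xi$ at a root.

Let $\Delta$ be the common diagonal entry. Then $S=S_0/\Delta$ is the Gram matrix of $D_0+v$ unit vectors spanning $\mathbb R^{D_0}$. Incident pairs have negative cosine. All other pairs have positive cosine, equal to their entry of $\Lambda_0/\Delta$. The relation $\Lambda_0S=0$ now shows that $\Lambda=\Lambda_0/\Delta$ and that the configuration is critical.

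Since $\Delta=\sigma(1+w)-w\xi-\nu_2$, we have $S^\dagger\preceq I$. Also $\Lambda\succeq-\ell P_\sigma$, where $\ell=\sigma/\Delta$. From $\Delta=\sigma(1+w)+w\xi-\nu_1$ we get
$$\frac1\ell\ge w+\frac12\ge\frac{v}{b(1-\sigma_0/\tau_0)}-\frac12\ge\begin{cases}10&\text{for the plane},\\0.47v&\text{for }b=4.\end{cases}\tag{14}$$

**The Hessian.** No cosine is zero, so $E$ is smooth near the configuration. The tangent directions with $\delta=0$ are the infinitesimal rotations. It therefore suffices to show $Q>0$ for $\delta\ne0$.

Write $\delta=X+X'$, with $X$ supported on the incidences and $X'$ supported off them. Put $y=\|PX'(I-P)\|_F$. Since $P\delta P=0$,
$$\|X'\|_F^2\ge\|PXP\|_F^2+2y^2,\qquad\|P\delta\|_F\le\|PX\|_F+y .$$
By (2), $Q\ge\|X'\|_F^2-2\ell\|P\delta\|_F^2$. If $X=0$, this is at least $(1-\ell)\|X'\|_F^2>0$. In general, minimizing over $y$ gives
$$Q\ge\|PXP\|_F^2-2\ell'\|PX\|_F^2,\qquad\ell'=\frac{\ell}{1-\ell}.\tag{15}$$

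Let $Z\ne0$ be the point-by-block part of $X$, and put $z=Z\mathbf1$ and $G=ZB^\top$. Then $G_{ii}=z_i$, and $G_{ij}=Z_{i\beta}$ for the block $\beta$ through $i\ne j$. By (13), the diagonal blocks of $P$ are at most $\frac12I$ and $B^\top B/(2\sigma(\sigma-\xi))$ in the semidefinite order. Hence
$$2\|PX\|_F^2\le\|Z\|_F^2+\frac{\|z\|^2+(b-1)\|Z\|_F^2}{\sigma(\sigma-\xi)}.\tag{16}$$

For the other term of (15), use the matrix
$$F=\begin{pmatrix}I\\B^\top\big(I-(1-\zeta)\Pi\big)/(\sigma-\xi)\end{pmatrix}.$$
Its range is $K$, and $\|F\|^2=2\sigma/(\sigma-\xi)$. Put $\gamma=\frac bv(1-\zeta)$; in both cases $b\gamma<0.76$. Since $G\mathbf1=bz$,
$$(\sigma-\xi)F^\top XF=G+G^\top-\gamma(z\mathbf1^\top+\mathbf1z^\top).$$
The diagonal entries of this matrix are $2(1-\gamma)z_i$. Its entry for distinct $i,j\in\beta$ is $x_{i\beta}+x_{j\beta}$, where $x_{i\beta}=Z_{i\beta}-\gamma z_i$. Within one block,
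$$\sum_{i\ne j}(x_{i\beta}+x_{j\beta})^2\ge2(b-2)\sum_ix_{i\beta}^2 .$$
Summed over all incidences, $\sum x_{i\beta}^2\ge\|Z\|_F^2-2\gamma\|z\|^2$. Using $\|F^\top XF\|_F\le\|F\|^2\|PXP\|_F$, we obtain
$$2\sigma^2\|PXP\|_F^2\ge(b-2)\|Z\|_F^2+2(1-b\gamma)\|z\|^2.\tag{17}$$

By (15)–(17), $Q>0$ follows from the two inequalities
$$b-2>2\ell'\Big(\sigma^2+\frac{(b-1)\sigma}{\sigma-\xi}\Big),\qquad0.48>\frac{2\ell'\sigma}{\sigma-\xi}.$$
The second holds because $\ell'\le1/9$ and $\sigma/(\sigma-\xi)\le45/44$. For the plane, the right side of the first is at most $28/9<6$. For $b=4$, its bracket is at most $v/3+2$, which is less than $0.47v-1\le1/\ell'$. So the configuration is a local minimizer.

**Extendability.** The kernel contains the positive eigenvector of $L_0$. Take $M=\ell(P_\sigma+\kappa P_\tau)$ with $\kappa\ge1$. Then $M\succeq0$, $M=MP$, $\Lambda\succeq-M$ and $\|M\|=\kappa\ell$.

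By (13), the point–point and point–block entries of $M$ are nonnegative once $\kappa\ge\tau/\sigma$. For the plane, the two diagonal blocks of $M$ are equal. So $\kappa=8/\sqrt7$ works, and $\kappa\ell<1/3$ by (14).

For $b=4$, the block–block entries are nonnegative for
$$\kappa=\frac{\tau(\tau-\xi)}{\sigma(\sigma-\xi)}\le\frac{64}{15}\cdot\frac{45}{44}<4.4 .$$
Then (14) gives $\kappa\ell<10/v$.

**Loads.** For $b=4$ and $v\to\infty$, we have $\zeta\to\frac12$, $\Delta\sim\sigma v/2$, $\nu_1\sim\sigma/4$ and $\nu_2\sim1/\sigma$. So each point has load $\nu_1/\Delta\sim1/(2v)$, and each block has load $\nu_2/\Delta\sim6/v^2$. This gives $E\to1$ and $N_{\rm eff}\sim v^2/24$. ∎

### D.2 PADDING (PROPOSITION 7)

Let $T_0$ be the core, with its matrices $\Lambda,P,M$. Let $T_1$ be the orthogonal sum of the simplices.

**One simplex.** Let $1\le d\le m-1$. Suppose $x_0,\dots,x_d$ are not all zero and satisfy $P\sum_jx_j=0$. We claim that
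$$\Psi_d(x):=\sum_j\|(x_j)_+\|^2+\frac d{d+1}\sum_jx_j^\top\Lambda x_j>0.\tag{18}$$
Write $x_j=f_j-g_j$ in positive and negative parts, and let $f=\sum f_j$ and $g=\sum g_j$. Then $Pf=Pg$, so $f^\top Mf=g^\top Mg$. Entrywise nonnegativity of $M$ gives
$$\sum_jx_j^\top Mx_j\le\sum_jf_j^\top Mf_j+g^\top Mg\le\frac{d+2}m\sum_j\|f_j\|^2 .$$
Hence
$$\Psi_d(x)\ge\Big(1-\frac{d(d+2)}{(d+1)^2}\Big)\sum_j\|f_j\|^2 .$$
If every $f_j$ vanished, pairing $\sum_jx_j$ with the positive vector in $K$ would force every $x_j=0$. This proves (18). By homogeneity and compactness, $\Psi_d(x)\ge c\sum_j\|x_j\|^2$ for some $c>0$.

**Nearby configurations.** Write a configuration near $T_0\oplus T_1$ as
$$\begin{pmatrix}U&V\\U'&T_1'\end{pmatrix},$$
with $U$ near $T_0$, $T_1'$ near $T_1$, and $V,U'$ small. All $o(\cdot)$ terms refer to convergence to $T_0\oplus T_1$. A rotation close to the identity takes the row space of $T_0^\top(U\;\,V)$ to the span of the core. So we may assume $T_0^\top V=0$, that is, $PV=V$.

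The cross cosines form the matrix $X=UU'^\top+VT_1'^\top$. Since $T_0$ has full column rank, $\|U'\|=O(\|X\|+\|V\|)$. Since $PU=o(1)$,
$$PX=VT_1^\top+o(\|X\|+\|V\|).$$
The matrix $T_1$ also has full column rank, so $\|V\|=O(\|X\|)$. It follows that
$$\tilde X:=(I-P)X+VT_1^\top=X+o(\|X\|).$$

Let $\hat U$ be $U$ with normalized rows, and put $\hat S=\hat U\hat U^\top$ and $\Theta=\mathrm{Diag}(\|v_i\|^2)$. The core classes have Gram matrix
$$\hat S+VV^\top-\tfrac12(\Theta\hat S+\hat S\Theta)+O(\|V\|^4).$$
The loss is $C^1$ in the Gram matrix, and $E(\hat U)\ge E(T_0)$. So the core pairs contribute at least $E(T_0)+2\operatorname{tr}(V^\top\Lambda V)+o(\|V\|^2)$. Dropping the nonnegative terms among simplex classes, the total change in loss is at least
$$2\|\tilde X_+\|_F^2+2\operatorname{tr}(V^\top\Lambda V)+o(\|\tilde X\|^2).$$

The vertices of a regular $d$-simplex sum to zero and have frame operator $\frac{d+1}dI$. So the columns of $\tilde X$ belonging to one simplex satisfy $P\sum_jx_j=0$, and the two main terms above equal $2\sum\Psi_d$, summed over the simplices. By (18), the change is at least $(2c-o(1))\|\tilde X\|_F^2$, which is nonnegative in a neighbourhood of $T_0\oplus T_1$. ∎

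### D.3 REACHING EVERY $(N,D)$ (THEOREM 8)

A core has excess $v$, and each simplex adds one to the excess. So we need $k-v$ simplices, with dimensions $1\le d_j\le m-1$ satisfying
$$\sum_j(d_j-1)=(D-k)-(D_0-v).$$
Such dimensions exist whenever the right side lies between $0$ and $(k-v)(m-2)$.

*Case $D-k\le146$.* Use the plane, for which $D_0=v=57$ and $m=3$. Since $D\ge350$, we have $k-57\ge147>D-k\ge0$.

*Case $D-k\ge147$.* For $b=4$ we have $D_0-v=v(v-13)/12$, which equals $147$ at $v=49$. Take the largest admissible $v\ge49$ with $v(v-13)/12\le D-k$.

If $v>k$, then $k(k-1)\le12D$, contrary to $k\ge\sqrt{12D}+37$. So $v\le k$, which gives $v(v-1)\le12D$ and $v\le\sqrt{12D}+1\le k-36$.

The next admissible value is at most $v+9$. Therefore
$$0\le(D-k)-(D_0-v)<\tfrac32v-3\le36\big(\lfloor v/10\rfloor-2\big)\le(k-v)(m-2).$$

In both cases, propositions 6 and 7 give a local minimizer with $N$ classes in $\mathbb R^D$ and positive loss. Since $D+2\le N\le2D$, the level is $c^\star=0$ and the global minimum is zero. The minimizer is therefore spurious. ∎
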